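# How Far Synthetic Outliers Can Take a Transformer: Optimal Rates and Constants for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are a standard backbone for out-of-distribution (OOD) detection, and they are often fine-tuned against synthetic outliers. PAC theory shows that such detectors can be learned when densities are bounded, but it does not say how well. This paper determines the optimal rate and, for deep and wide networks, its leading constant.

Consider a softmax transformer with unrestricted real weights, $n$ in-distribution (ID) samples, and realizable data with density bound $b$. The minimax risk lies between $(\kappa-o(1))\,b^2\log n/n$ and $(W+o(1))\,b^2\log n/n$. Here $W$ counts the weights modulo the symmetries within each head and neuron. For networks of standard shape, depth $l$ and width $d$, we have $\kappa/W\ge(1-5/l)(1-7/d)$.

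The lower bound covers every method of generating outliers, and the logarithm persists when a small fixed fraction of inliers may be rejected. Real outliers remove the logarithm, and the threshold for their number is $n/\log n$.

## 1 Introduction

A deployed classifier meets inputs that belong to none of its training classes. OOD detection asks it to reject these inputs while still classifying ID data correctly. Since the outliers are absent at training time, many methods manufacture substitutes (Du et al., 2022; Tao et al., 2023).

Y. Zhou et al. (2024) studied this practice for transformers. They derived conditions for learnability in terms of the depth and the budget of a block, and used them to motivate the outlier generator GROD. Their notion of success is the following.

**Definition 1.1** (Fang et al., 2022, strong learnability). OOD detection is strongly learnable for $\mathcal H$ in a domain space $\mathscr D$ if there are a sequence $\epsilon(n)\downarrow0$ and an algorithm $\mathbf A$, acting on an ID sample $S$ of size $n$, such that
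$$\mathbb E\,\mathcal L^\alpha_D(\mathbf A(S))-\inf_{H\in\mathcal H}\mathcal L_D^\alpha(H)\le\epsilon(n)\qquad\text{for all }D\in\mathscr D,\ \alpha\in[0,1].$$
Here $\mathcal L^\alpha=(1-\alpha)\mathcal L^{\rm in}+\alpha\mathcal L^{\rm out}$ mixes the ID and OOD risks.

On an infinite input space, Y. Zhou et al. show that disjoint ID and OOD supports are not enough for a transformer of fixed size. They also observe that the next theorem does apply to such a transformer.

**Theorem 1.2** (Fang et al., 2022, Theorem 9, informal). *Suppose the data have a density between $1/b$ and $b$ with respect to a known finite measure, and are realizable by a class of finite Natarajan dimension. Then OOD detection is learnable, with $\epsilon(n)=O(n^{-c})$ for every $c<1/2$.*

This leaves the following questions.

> *For a transformer of given depth and budget, what is the smallest possible $\epsilon(n)$? Can a better outlier generator, or a tolerance for rejected inliers, reduce it?*

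We answer them by an example. The outliers occupy a thin sheet that runs through the ID region, and the transformer itself computes the shape of the sheet. Each independent weight multiplies the number of possible shapes by about $n$. This lets the sheet displace a further $\log n/n$ of ID mass without being noticed. We show that almost all weights, including the query and key weights, can be used in this way at once.

Our **main contributions** are the following. **(1)** We determine the minimax risk, with a constant that is exact up to a factor $1-O(1/l+1/d)$ for networks of standard shape. **(2)** We prove the same rate for the false positive rate at a fixed, sufficiently high true positive rate. **(3)** We show that independent draws from the reference measure are nearly optimal synthetic outliers, and we find how many real outliers are needed to do better.

## 2 Notations and preliminaries

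**Notations.** An input is a sequence of $\tau\ge2$ tokens of dimension $d_0\ge2$, and $\mathcal X=[0,1]^{d_0\times\tau}$. The labels $1,\dots,K$ are ID, and $K+1$ is OOD. A classifier *accepts* an input if it assigns an ID label. A domain $D$ consists of a labelled ID distribution with marginal $P$ and an OOD distribution $Q$. The risks $\mathcal L^{\rm in}$ and $\mathcal L^{\rm out}$ are the error probabilities under these two distributions. Logarithms are natural, and $[k]=\{1,\dots,k\}$.

**The transformer hypothesis space.** We use the architecture of Y. Zhou et al. A block with budget $m=(d,h,m_h,m_V,r)$ updates a state $X\in\mathbb R^{d\times\tau}$ by
$$X\leftarrow X+\sum_{a=1}^hW_O^aW_V^aX\,\operatorname{softmax}\big[(W_K^aX)^\top W_Q^aX\big],$$
$$X\leftarrow X+W_2\operatorname{ReLU}(W_1X+\mathbf b_1\mathbf 1^\top)+\mathbf b_2\mathbf 1^\top .$$
Softmax acts on columns. The matrices $W_K^a,W_Q^a$ have $m_h$ rows, $W_V^a$ has $m_V$ rows, and $W_1$ has $r$ rows.

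**Definition 2.1** (Hypothesis space). A member of $\mathcal H=\mathcal H^{(l,m)}$ applies a token-wise affine embedding and then $l$ blocks of budget $m$. It forms $K+1$ logits $\mathbf u_y^\top X\mathbf v_y+c_y$ and outputs the index of the largest, with ties going to the smaller index. All weights are arbitrary reals.

**Definition 2.2** (Realizable density-based space). A domain belongs to $\mathscr D^{\mu,b}$ if $\frac12(P+Q)=f\mu$ with $1/b\le f\le b$, and some $H\in\mathcal H$ has $\mathcal L^{\rm in}(H)=\mathcal L^{\rm out}(H)=0$.

Throughout, $b>1$ and $\mu$ is the uniform measure on $\mathcal X$ with total mass $\Lambda\in(1/b,b)$. For other values of $\Lambda$, either $f$ is forced to be constant or the space is empty.

**Definition 2.3** (Optimal risks). The best value of $\epsilon(n)$ is
$$\mathcal E_n=\inf_{\mathbf A}\sup_{D\in\mathscr D^{\mu,b}}\max\{\mathbb E\mathcal L^{\rm in},\,\mathbb E\mathcal L^{\rm out}\}.$$
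For $\beta\in(0,1)$, let $\mathcal F_n(\beta)$ be the infimum of $\sup_D\mathbb E\mathcal L^{\rm out}$ over algorithms with $\sup_D\mathbb E\mathcal L^{\rm in}\le\beta$.

Algorithms know $\mu$, $b$ and $\mathcal H$. They may be randomized and may output any measurable classifier. The quantity $\mathcal F_n(0.05)$ is a minimax version of the metric FPR@95.

**Counting parameters.** The $x\times y$ matrices of rank at most $s$ form a set of dimension
$$M_s(x,y)=s'(x+y-s'),\qquad s'=\min\{s,x,y\}.$$

**Definition 2.4** (Upper and lower counts). Put
$$q=h\big[M_{m_h}(d,d)+M_{m_V}(d,d)\big]+2dr+d,$$
$$W=lq+d(d_0+1)+(K+1)(d+\tau+1).$$
Fix any integer $1\le k\le d-3$ for which $l':=l-\lceil(3k+1)/r\rceil\ge1$; we assume one exists. With $k_0=\min\{k,d_0-1\}$, put
$$\kappa=l'\Big(h\big[M_{m_h}(k_0,k_0)+M_{m_V}(k,k_0)\big]+r(k+k_0-1)\Big).$$

The symbol $o(1)$ refers to $n\to\infty$ with everything else fixed.

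## 3 Theoretical results

### 3.1 The optimal error in the density-based space

**Theorem 3.1** (Minimax risk).
$$(\kappa-o(1))\,\frac{b^2\log n}{n}\ \le\ \mathcal E_n\ \le\ (W+o(1))\,\frac{b^2\log n}{n}.$$
*The upper bound is attained by an algorithm with output in $\mathcal H$.*

**Dependence on the capacity of the network.** The two constants nearly coincide for the usual shapes. They also have the same order for the two-layer budgets in the Jackson-type theorems of Y. Zhou et al.

**Corollary 3.2.**

*(i) Let $d=d_0\ge7$, $r\ge d$, $l\ge5$ and $K,\tau\le d$, with $h,m_h,m_V$ arbitrary. Then $k=d-3$ gives*
$$\kappa\ge(1-5/l)(1-7/d)\,W.$$

*(ii) Let $l=2$ and $m=(2m_h+1,1,m_h,2\tau d_0+1,r)$ with $r\ge m_h\ge4$. Then for all large $n$,*
$$\mathcal E_n=\Theta\big(b^2m_hr\log n/n\big),$$
*with constants depending only on $d_0,\tau,K$.*

For example, take the dimensions of ViT-B: $l=12$, $m=(768,12,64,64,3072)$, $d_0=768$ and $\tau=197$, with $K=10$. Then $\kappa=76{,}437{,}504$ and $W=84{,}365{,}442$, a ratio above $0.9$.

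With a smaller constant, the lower bound holds from a polynomial sample size onward.

**Theorem 3.3** (Finite samples). *Let $N=l'rk$. There is $n_0$, depending only on $b$ and $\Lambda$, such that for all $n\ge\max\{N^4,n_0\}$,*
$$\mathcal E_n\ge \frac{b^2N\log n}{7n}.$$

### 3.2 The optimal error at a fixed true positive rate

A detector that may reject 5% of the inliers could spend this allowance on the regions that look emptiest. The next theorem limits what it can gain. Put
$$\omega_0=\min\Big\{1,\ \frac{2(b\Lambda-1)}{b^2-1}\Big\}.$$

**Theorem 3.4** (Fixed true positive rate). *For every $\beta\in(0,1)$,*
$$\Big(1-\frac\beta{\omega_0}\Big)\kappa-o(1)\ \le\ \frac{n\,\mathcal F_n(\beta)}{b^2\log n}\ \le\ (1-\beta)W+o(1).$$

If $\Lambda\ge(b+1/b)/2$, then $\omega_0=1$ and the two sides differ only by the factor $\kappa/W$. In that case, no use of the allowance is appreciably better than rejecting everything with probability $\beta$. For the uniform probability measure, $\omega_0=2/(b+1)$.

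**Outline of the proofs.** The upper bounds combine known tools (Appendix A). The lower bounds are the new part, and they take three steps.

1. A random sheet is undetectable, even given one of its points, provided two independent copies rarely overlap much (Appendix B).
2. Near the identity map, the weights of all layers deform the sheet in independent ways. Every part of relative area $s$ has at least $\kappa s$ degrees of freedom (Lemma C.1).
3. Two random sheets therefore share a fraction $s$ of their area with probability at most about $n^{-\kappa s}$ (Lemma C.2). For sheets of mass $c\log n/n$, such an overlap contributes $n^{cs}$ to the second moment of the likelihood ratio. Hence every $c<\kappa$ is undetectable.

## 4 Perspective on auxiliary outliers

**Synthetic outliers.** A procedure that generates outliers from the ID sample, trains on them and post-processes the result is a randomized algorithm in the sense of Definition 2.3. This remains true if it uses a pre-trained model or an auxiliary data set whose law does not depend on $D$. Our lower bounds therefore apply to GROD, with any loss function and any number of generated points.

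The upper bound is reached by the rule of Liu et al. (2002), which Fang et al. (2022) also use.

> **Algorithm 1.** Draw $n^3$ independent points from $\mu/\Lambda$. Among the members of $\mathcal H$ that label the ID sample correctly, output one that accepts the fewest of these points.

In the setting of Corollary 3.2(i), no generator improves on the worst-case guarantee of Algorithm 1 by more than a fraction $5/l+7/d+o(1)$.

**Real outliers.** Samples from the actual OOD distribution behave differently.

**Theorem 4.1** (Threshold for real outliers). *Give the algorithm $n_O$ independent samples from $Q$ in addition to the ID sample.*

*(i) If $n_O\log n/n\to0$, the lower bounds of Theorems 3.1 and 3.4 hold unchanged.*

*(ii) Some algorithm, not necessarily with output in $\mathcal H$, has both expected risks $O(1/n+1/n_O)$, with a constant depending only on $\mathcal H$. This is $o(\log n/n)$ whenever $n_O\log n/n\to\infty$.*

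## 5 Related works

**Theory of OOD detection.** The framework is due to Fang et al. (2022), and the transformer hypothesis space to Y. Zhou et al. (2024). Garov and Chaudhuri (2025) separate uniform from non-uniform learnability. One of their examples deletes a single point from an interval and is a relative of our sheets. T.-Y. Zhou et al. (2024) and Lau et al. (2025) obtain nonparametric rates, up to logarithms, for ReLU networks trained on synthetic anomalies.

**Positive and unlabeled data.** The closest quantitative results concern this related model. For a class of VC dimension $V$, Liu et al. (2002) give error $O(V\log n/n)$. Mansouri and Ben-David (2025) prove a lower bound of order $V/n$ for worst-case marginals, and they also treat bounded density ratios. Brunel (2016) gives upper bounds of order $\log n/n$ for estimating polytopal supports. Theorem 3.1 shows that for transformers the logarithm is necessary under a single known uniform measure, and it replaces $V$ by an explicit count.

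**Capacity of transformers.** Yang, Srebro and Li (2026) determine the VC dimension for hard attention. For softmax attention, the bounds of Dooley et al. (2026) leave a polynomial gap, which does not affect our results. Henry et al. (2025) and Konda (2026) study the dimension and identifiability of attention networks. Lemma C.1 is in the same spirit, but it bounds the dimension on every part of the input space.

**Techniques.** The unequal double sample in Lemma A.2 follows Komlós, Pach and Woeginger (1992). Bounding a second moment through the overlap of two random structures is standard in detection theory; see Addario-Berry et al. (2010).

## 6 Conclusion

In the density-based space, each independent weight of a deep, wide transformer of standard shape adds about $b^2\log n/n$ to the worst-case error of OOD detection. Uniform synthetic outliers already achieve this error, and more elaborate generators cannot improve its order. The logarithm disappears once the number of real outliers passes $n/\log n$.

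## A Proof and remarks of the upper bounds

We use two published facts.

- The real field with exponentiation is o-minimal (Wilkie, 1996).
- In an o-minimal structure, a family of sets defined by one formula with $W$ parameters cuts out $O(N^W)$ subsets from any $N$ points. This is contained in Theorem 1.1 of Aschenbrenner et al. (2016), who credit the o-minimal case to Karpinski–Macintyre, Wilkie and Johnson–Laskowski.

**Lemma A.1.** *The error sets $\{(x,y):H(x)\ne y\}$, $H\in\mathcal H$, cut out at most $CN^W$ subsets from any $N$ labelled points, where $C$ depends only on $\mathcal H$.*

*Proof.* A head depends only on the products $W_K^\top W_Q$ and $W_OW_V$. A $d\times d$ matrix of rank at most $s\le d$ is specified by $s$ spanning rows and the coefficients of the other rows. Once the positions of the spanning rows are chosen, this takes $M_s(d,d)$ numbers.

By homogeneity, a ReLU neuron can be written so that one entry of its outgoing vector is $\pm1$. For the zero neuron, take zero incoming weights and bias. This leaves $2d$ numbers per neuron.

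Adding the biases $\mathbf b_2$, the embedding and the logits shows that $\mathcal H$ is a finite union of families with $W$ parameters. Each family is definable in the real exponential field, so the two facts apply. ∎

**Lemma A.2.** *There is a sequence $e_n=(W+o(1))\log n/n$ such that, for every realizable ID distribution,*
$$\mathbb E\,\sup\{\mathcal L^{\rm in}(H):H\in\mathcal H\text{ labels }S\text{ correctly}\}\le e_n .$$

*Proof.* Draw $n'=\lceil n\log n\rceil$ further examples, and put $N=n+n'$. A hypothesis of risk greater than $s$ errs on at least $\lfloor sn'\rfloor$ of them with probability at least $1/2$.

Condition on the pooled sample and order it at random. A given error set of size at least $\lfloor sn'\rfloor$ avoids the first $n$ positions with probability at most
$$(n'/N)^{\lfloor sn'\rfloor}\le\exp(1-snn'/N).$$
By Lemma A.1, the supremum exceeds $s$ with probability at most $\min\{1,\,2CN^W\exp(1-snn'/N)\}$. Integrating over $s$ gives
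$$(W\log N+O(1))\frac{N}{nn'}=(W+o(1))\frac{\log n}n.\qquad∎$$

*Proof of the upper bounds in Theorems 3.1 and 3.4.* Let $\hat H$ be the output of Algorithm 1, and let $H^*$ realize $D$. Write $\hat A$ and $A^*$ for their acceptance regions. Lemma A.2 gives $\mathbb E\mathcal L^{\rm in}(\hat H)\le e_n$.

The region $\hat A$ contains no more synthetic points than $A^*$. Acceptance regions are the error sets for the label $K+1$. So Lemma A.1 and the Vapnik–Chervonenkis inequality give
$$\mathbb E[\mu(\hat A)-\mu(A^*)]\le O\big(\sqrt{\log n/n^3}\big)=o(1/n).$$

We have $Q\le2b\mu$ and $Q(A^*)=0$, and hence $P\ge(2/b)\mu$ on $A^*$. Therefore
$$\begin{aligned}\mathcal L^{\rm out}(\hat H)&\le2b\,\mu(\hat A\setminus A^*)=2b\,\mu(A^*\setminus\hat A)+2b\,[\mu(\hat A)-\mu(A^*)]\\&\le b^2\mathcal L^{\rm in}(\hat H)+2b\,[\mu(\hat A)-\mu(A^*)].\end{aligned}$$
Thus $\mathbb E\mathcal L^{\rm out}(\hat H)\le b^2e_n+o(1/n)$, which proves the bound on $\mathcal E_n$.

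For $\mathcal F_n(\beta)$, output the constant label $K+1$ with probability $\beta-e_n$, and output $\hat H$ otherwise. The expected ID risk is at most $\beta$, and the expected OOD risk is multiplied by $1-\beta+e_n$. ∎

*Remark A.3.* This proof works for every finite measure $\mu$ on $\mathbb R^{d_0\times\tau}$.

## B The hard domains

**The background.** Write an input as $(t,\xi)$, where $t$ is the last entry of the first token and $\xi$ collects all other entries. Let $\xi_1$ be the first entry of the first token. Fix $\omega\in(0,\omega_0)$ and $\gamma\in(0,1/6)$, and put
$$T=\frac{\omega b}{2\Lambda},\qquad f_0=\frac{1-\omega/2}{\Lambda-\omega b/2},\qquad T'=T+\frac{1-\omega}{2f_0\Lambda}.$$
The inequality $\omega<\omega_0$ gives $\Lambda-\omega b/2>(1-\omega/2)/b$. Together with $\Lambda<b$, it yields $1/b<f_0<b$. Also $2f_0\Lambda(1-T')=1$, so $0<T<T'<1$.

Define two probability measures by their densities with respect to $\mu$:

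- $P_0$ has density $2/b$ on $\{t<T\}$ and density $2f_0$ on $\{T\le t\le T'\}$.
- $Q_0$ has density $2f_0$ on $\{t>T'\}$.

Cut $\{t<T\}$ into $k$ *bands* of width $B=T/k$. Let $Z=[k]\times[0,1]^{d_0\tau-1}$, with uniform probability measure $\nu$. Give the point $((j-1)B+y,\xi)$ the coordinates $(z,y)$, where $z=(j,\xi)\in Z$ and $y\in[0,B)$. On this region, $P_0$ is $\omega$ times the uniform probability measure.

**The sheets.** A *profile* is a measurable function $g:Z\to[-\gamma B/2,\gamma B/2]$. An *offset* is a number $u\in[\gamma B,(1-\gamma)B]$. For small $p>0$, put $w=pB/\omega$ and define
$$\Gamma=\Gamma(g,u)=\{(z,y):|y-u-g(z)|<w/2\}.$$
Then $P_0(\Gamma)=p$ and $\mu(\Gamma)=pb/2$. The domain attached to $\Gamma$ has all ID labels equal to $1$, and
$$P_\Gamma=P_0(\,\cdot\mid\Gamma^c),\qquad Q_\Gamma=2b\,\mu|_\Gamma+(1-b^2p)Q_0 .$$
The density of $\frac12(P_\Gamma+Q_\Gamma)$ takes the four values
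$$b,\qquad \frac1{b(1-p)},\qquad\frac{f_0}{1-p},\qquad(1-b^2p)f_0 .$$

There is $p_0=p_0(b,\Lambda,\omega,\gamma)>0$ such that, for $p\le p_0$, these values lie in $[1/b,b]$ and $w\le\min\{\gamma B/2,\,T'-T\}$. We assume $p\le p_0$ from now on.

Call $g$ *computable* if the embedding and the first $l'$ blocks can be chosen with two properties:

- Three coordinates of the resulting first token equal $t$, $\xi_1$ and $0$.
- Each $g(j,\cdot)$ is an affine function of that token.

**Lemma B.1.** *If $g$ is computable, the domain attached to $\Gamma(g,u)$ lies in $\mathscr D^{\mu,b}$ for every offset $u$.*

*Proof.* Only realizability remains to be checked. Set the attention of the last $l-l'$ blocks to zero. These blocks contain at least $3k+1$ neurons, and
$$(w-|s|)_+=\operatorname{ReLU}(s+w)-2\operatorname{ReLU}(s)+\operatorname{ReLU}(s-w).$$
Without reading the zero coordinate, they can therefore add to it the quantity
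$$\operatorname{ReLU}(t-T'+w/2)+\sum_{j=1}^k\big(w-|t-(j-1)B-u-g(j,\xi)|\big)_+ .$$
At most one summand is positive at any input. So the sum exceeds $w/2$ exactly on $\Gamma\cup\{t>T'\}$. Use the sum as logit $K+1$, the constant $w/2$ as logit $1$, and $0$ for the other logits. ∎

**Lemma B.2** (Hidden sheets). *Let $g$ be a random computable profile, and let $g'$ be an independent copy. Put*
$$Y=\sup_{u\in\mathbb R}\nu\{z:|g(z)-g'(z)-u|\le w\},$$
$$\delta=\Big(\mathbb E\exp\frac{npY}{(1-p)^2}-1\Big)^{1/2}+n_Ob^2p .$$
*Suppose an algorithm receives $n$ inliers and $n_O\ge0$ real outliers, and has $\sup_D\mathbb E\mathcal L^{\rm in}\le\beta$. Then*
$$\sup_D\mathbb E\mathcal L^{\rm out}\ \ge\ b^2p\Big(1-\frac{\beta+p+2\delta}{\omega(1-6\gamma)}\Big).$$

*Proof.* **First**, let $u(g)$ be any measurable choice of offset, and let $\Gamma=\Gamma(g,u(g))$. We claim that
$$\operatorname{TV}\big(\mathbb E_g[P_\Gamma^n\otimes Q_\Gamma^{n_O}],\ P_0^n\otimes Q_0^{n_O}\big)\le\delta.\tag{1}$$
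Replacing $Q_\Gamma$ by $Q_0$ costs at most $n_Ob^2p$.

The likelihood ratio of $P_\Gamma^n$ to $P_0^n$ equals $(1-p)^{-n}$ if the sample avoids $\Gamma$, and $0$ otherwise. With $\Gamma'=\Gamma(g',u(g'))$, the likelihood ratio of the mixture has second moment
$$\mathbb E\Big(\frac{1-2p+P_0(\Gamma\cap\Gamma')}{(1-p)^2}\Big)^n\le\mathbb E\exp\frac{nP_0(\Gamma\cap\Gamma')}{(1-p)^2}.$$
If $(z,y)\in\Gamma\cap\Gamma'$, then $|g(z)-g'(z)+u(g)-u(g')|<w$. Hence $P_0(\Gamma\cap\Gamma')\le pY$. The inequality $\operatorname{TV}\le\sqrt{\chi^2}$ now gives (1).

**Second**, let $\phi(S,x)$ be the probability that the algorithm rejects $x$ after seeing the data $S$. Let $\phi_0(x)$ be its mean under $P_0^n\otimes Q_0^{n_O}$, and let $\bar\phi$ be the average of $\phi_0$ over $\{t<T\}$. Apply (1) with $u\equiv B/2$. Since $\operatorname{TV}(P_\Gamma,P_0)=p$,
$$\beta\ge\omega\bar\phi-\delta-p.\tag{2}$$

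**Third**, draw $u$ uniformly from $[3\gamma B,(1-3\gamma)B]$, independently of $g$. A uniform point of $\Gamma(g,u)$ is $x^*=(z,\,u+g(z)+\zeta)$, where $z\sim\nu$ and $\zeta$ is uniform on $(-w/2,w/2)$. Since $Q_\Gamma(\Gamma)=b^2p$, the OOD risk averaged over these domains is at least
$$b^2p\,\big(1-\mathbb E\phi(S,x^*)\big).$$

For fixed $g,z,\zeta$, change variables from $u$ to $y=u+g(z)+\zeta$. As $|g(z)+\zeta|\le\gamma B$, the new variable lies in $I=[2\gamma B,(1-2\gamma)B]$. Conversely, for every $y\in I$, the number $y-g(z)-\zeta$ is an offset. Therefore
$$\mathbb E\phi(S,x^*)\le\frac1{(1-6\gamma)B}\,\mathbb E_{z,\zeta}\int_I\mathbb E_g\,\mathbb E_{S\mid\Gamma(g,\,y-g(z)-\zeta)}\,\phi(S,(z,y))\,dy .$$
Apply (1) with $u(g)=y-g(z)-\zeta$. The integrand is at most $\phi_0(z,y)+\delta$, so
$$\mathbb E\phi(S,x^*)\le\frac{\bar\phi+\delta}{1-6\gamma}.$$
By (2), $\bar\phi+\delta\le(\beta+p+2\delta)/\omega$, which completes the proof. ∎

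## C Proof and remarks of the lower bounds

**The network.** Reserve three coordinates for $t$, $\xi_1$ and $0$. The first $l'$ blocks act on $k$ further *working* coordinates. The embedding copies the first $k_0$ input rows into the first $k_0$ working rows and sets the other working rows to zero. Since $k_0<d_0$, the working state does not depend on $t$.

Let $\bar X\in\mathbb R^{k_0\times\tau}$ denote the current first $k_0$ working rows. Number the heads of these blocks by $a\in[l'h]$ and their neurons by $i\in[R]$, where $R=l'r$. Let $\varepsilon$ be a small multiplier.

- Head $a$ adds $\varepsilon V_a\bar X\operatorname{softmax}(\bar X^\top A_a\bar X)$ to the working state. Here $A_a=(W_K^a)^\top W_Q^a$ and $V_a=W_O^aW_V^a$ have sizes $k_0\times k_0$ and $k\times k_0$. Their inner dimensions are $s_h=\min\{m_h,k_0\}$ and $s_V=\min\{m_V,k_0\}$.
- Neuron $i$ adds $\varepsilon\,o_i\operatorname{ReLU}\big(x^1-\frac{i-1}R+v_i^\top x'\big)$ to a token whose column in $\bar X$ is $(x^1,x')$. Here $o_i\in\mathbb R^k$ and $v_i\in\mathbb R^{k_0-1}$.

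All unused weights are zero. Let $\theta$ collect the factor matrices and the vectors $o_i,v_i$. The base point $\theta_0$ is
$$W_K^a=[I\ \,0],\qquad W_Q^a=a[I\ \,0],\qquad W_V^a=[I\ \,0],$$
$$W_O^a=(j^{\,s-1})_{j\le k,\ s\le s_V},\qquad o_i=\mathbf 1,\qquad v_i=0 .$$

For $z=(j,\xi)$, let $G(\varepsilon,\theta,z)$ be the sum of all updates to working coordinate $j$ of the first token, with their prefactor $\varepsilon$ deleted. The final value of this coordinate is its initial value plus $\varepsilon G$. At $\varepsilon=0$, every head and neuron reads the initial state.

Call $z$ *regular* if no token has its first entry in $\{0,\frac1R,\dots,1\}$. For regular $z$, no argument of these $R$ neurons vanishes at $(0,\theta_0,z)$, so $G$ is analytic near that point.

The *cell* $(j,i)$ is the set of points $(j,\xi)$ with $\xi$ in the open cube and $\frac{i-1}R<\xi_1<\frac iR$. The gradient
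$$\Phi(z)=\nabla_\theta G(0,\theta_0,z)$$
is analytic on each of the $kR$ cells, because at $\varepsilon=0$ only the ReLUs at the first token contribute.

**Lemma C.1** (Evenly spread degrees of freedom). *For every nonempty union $J$ of cells, the vectors $\Phi(z)-\Phi(z')$ with $z,z'\in J$ span a space of dimension $\rho(J)\ge\kappa\,\nu(J)$.*

*Proof.* Let $\dot\theta$ be orthogonal to the span, so that $\dot\theta^\top\Phi$ is constant on $J$. Dots denote derivatives in the direction $\dot\theta$, and a superscript $j$ denotes row $j$. We show that for every cell $(j,i)\subset J$ and every head $a$,
$$\dot A_a=0,\qquad \dot V_a^j=0,\qquad\sum_{i'\le i}\dot o_{i'}^{\,j}=0,\qquad\sum_{i'\le i}\dot v_{i'}=0.\tag{3}$$

**First**, on the cell $(j,i)$ the neurons contribute to $\dot\theta^\top\Phi$ the following affine function of the first token:
$$\sum_{i'\le i}\Big[\dot o^{\,j}_{i'}\Big(x^1-\frac{i'-1}R\Big)+\dot v_{i'}^\top x'\Big].\tag{4}$$
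So the contribution of the heads is affine on an open set of matrices $\bar X$. It is analytic on all of $\mathbb R^{k_0\times\tau}$, and hence affine everywhere.

Evaluate it at the matrix whose first column is $sx$ and whose other columns are $sx+y$, where $x,y\in\mathbb R^{k_0}$ and $s\in\mathbb R$. At the first token, head $a$ outputs
$$V_a\big(sx+\psi(s\,y^\top A_ax)\,y\big),\qquad\psi(s)=\frac{(\tau-1)e^s}{1+(\tau-1)e^s}.$$
At $\theta_0$ we have $A_a=aA_1$ with $A_1\neq0$. Restrict to the nonempty open set of pairs $(x,y)$ with $\alpha:=y^\top A_1x>0$, and put
$$\mathsf b_a=\dot V_a^jy,\qquad \mathsf c_a=(V_a^jy)(y^\top\dot A_ax).$$
Differentiate row $j$ of the output, sum over $a$, and subtract the affine function $\sum_a\dot V^j_a(sx+y)$. What remains is
$$\sum_a\Big[\mathsf c_a\,s\,\psi'(a\alpha s)-\mathsf b_a\big(1-\psi(a\alpha s)\big)\Big].$$
This function of $s$ is affine and tends to $0$ as $s\to+\infty$. It therefore vanishes identically.

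Both $\psi'(s)$ and $1-\psi(s)$ equal $e^{-s}/(\tau-1)+O(e^{-2s})$. Suppose $a$ is the least index with $(\mathsf b_a,\mathsf c_a)\ne(0,0)$. Multiplying by $(\tau-1)e^{a\alpha s}$ gives $\mathsf c_as-\mathsf b_a\to0$, which is impossible.

Thus every $\mathsf b_a$ and $\mathsf c_a$ vanishes on an open set of pairs $(x,y)$, and so vanishes as a polynomial. The row $V_a^j$ is nonzero, since its first entry is $1$. It follows that $\dot V_a^j=0$ and $\dot A_a=0$. The heads then contribute nothing on the cell, so (4) is constant there. This proves (3).

**Second**, we count the independent linear conditions in (3). The four groups involve disjoint sets of parameters, so their ranks add. The set $J$ contains $kR\,\nu(J)$ cells. Among them, the index $j$ takes $n_J\ge k\nu(J)$ values, and the index $i$ takes at least $R\,\nu(J)$ values.

- As $\dot\theta$ varies, $\dot A_a$ ranges over all matrices whose lower right block of order $k_0-s_h$ is zero. The first group has rank $M_{m_h}(k_0,k_0)$ per head.
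- In $\dot V_a=\dot W_O^aW_V^a+W_O^a\dot W_V^a$, the first $s_V$ columns are arbitrary. The others range independently over the column space of $W_O^a$. Any $n_J$ rows of this Vandermonde matrix have rank $\min\{n_J,s_V\}\ge n_Js_V/k$. So the second group has rank per head
$$n_Js_V+\min\{n_J,s_V\}(k_0-s_V)\ge\frac{n_J}k\,M_{m_V}(k,k_0).$$
- Taking partial sums is an invertible operation. So the third group has rank $kR\,\nu(J)$, and the fourth has rank at least $(k_0-1)R\,\nu(J)$.

The total is at least $\kappa\,\nu(J)$. The orthogonal complement of the span satisfies all these conditions, so the span has at least this dimension. ∎

Let $\Theta$ be a cube centred at $\theta_0$. Draw $(\theta,\sigma)$ and $(\theta',\sigma')$ independently and uniformly from $\Theta\times[0,1]$, and define
$$\Delta(z)=G(\varepsilon,\theta,z)-G(\varepsilon,\theta',z)+(\sigma-\sigma')\xi_1,$$
$$Y_w=\sup_u\nu\{z:|\Delta(z)-u|\le w\}.$$

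**Lemma C.2** (Overlaps). *For every $\eta\in(0,1)$ there are $\varepsilon>0$, a cube $\Theta$ and a constant $C$ such that, for all $w\in(0,1/2)$ and $s\in(\eta,1]$,*
$$\mathbb EY_w^2\le Cw\log(1/w),\qquad\Pr(Y_w>s)\le Cw^{\kappa(s-\eta)}.$$

*Proof.* **First**, we have
$$Y_w^2\le(\nu\otimes\nu)\{(z,z'):|\Delta(z)-\Delta(z')|\le2w\}.$$
Fix $z,z'$ and all random variables except $\sigma$. The inequality in braces then has probability at most $\min\{1,4w/|\xi_1-\xi_1'|\}$. Integrating over $z,z'$ gives the first bound.

**Second**, we choose $\varepsilon$ and $\Theta$. Fix a nonempty union $J$ of cells, and write $\rho=\rho(J)$. Choose $z_0,\dots,z_\rho\in J$ and $\rho$ coordinates of $\theta$ such that the corresponding square submatrix of $(\Phi(z_i)-\Phi(z_0))_{1\le i\le\rho}$ is invertible.

Let $\pi_J$ be the uniform probability measure on the product of the $\rho+1$ cells containing these points, with repetitions allowed. The determinant of the submatrix is analytic on this connected product and is not identically zero. It is therefore nonzero almost everywhere. Hence there are $c_J>0$ and a compact set $\mathcal C_J$ of tuples of regular points such that
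$$\pi_J(\mathcal C_J)\ge1-\eta^{\rho+1}/2,$$
and the submatrix has least singular value at least $c_J$ on $\mathcal C_J$.

For a tuple in $\mathcal C_J$, consider the map
$$\theta\mapsto\big(G(\varepsilon,\theta,z_i)-G(\varepsilon,\theta,z_0)\big)_{1\le i\le\rho}.$$
By compactness, we can take $\varepsilon>0$ and $\Theta$ so small that this map is smooth on $\Theta$, with its Jacobian in the chosen coordinates within $c_J/2$ of that submatrix in operator norm. One choice serves all tuples and all of the finitely many sets $J$.

Since $\Theta$ is convex, the map multiplies distances in the chosen coordinates by at least $c_J/2$. Condition on $\theta',\sigma,\sigma'$ and the other coordinates of $\theta$. The preimage of a cube of side $4w$ has diameter $O(w)$ in $\mathbb R^\rho$. Thus, uniformly on $\mathcal C_J$,
$$\Pr\big(|\Delta(z_i)-\Delta(z_0)|\le2w\text{ for all }i\big)\le C'w^{\rho}.\tag{5}$$

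**Third**, suppose $Y_w>s$. Then some set $E=\{z:|\Delta(z)-u|\le w\}$ has $\nu(E)>s$. Let $J$ be the union of the cells in which $E$ has relative measure at least $\eta$. Then
$$\nu(J)\ge s-\eta,\qquad\pi_J(E^{\rho+1}\cap\mathcal C_J)\ge\eta^{\rho+1}/2 .$$
Every tuple in $E^{\rho+1}$ satisfies the event in (5). So the tuples of $\mathcal C_J$ satisfying that event have $\pi_J$-measure at least $\eta^{\rho+1}/2$.

For each fixed $J$, Fubini's theorem and Markov's inequality bound the probability of this by $2\eta^{-\rho-1}C'w^{\rho}$. Lemma C.1 gives $\rho\ge\kappa(s-\eta)$ whenever $\nu(J)\ge s-\eta$. A union bound over these sets $J$ finishes the proof. ∎

*Proof of the lower bounds in Theorems 3.1 and 3.4, and of Theorem 4.1(i).* Fix $c\in(0,\kappa)$. Put $s_0=1/(2\kappa)$ and choose
$$0<\eta<\frac{\kappa-c}{\kappa+c}\,s_0 .$$
Take $\varepsilon$ and $\Theta$ from Lemma C.2, and define
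$$g(j,\xi)=\lambda\big(\text{final working coordinate }j\text{ of the first token}+\varepsilon\sigma\xi_1\big).$$
The expression in parentheses is bounded on $\Theta\times[0,1]\times Z$. So $g$ is a computable profile for a small fixed $\lambda>0$. None of these choices depends on $n$.

Let $p=c\log n/n$. Since $g-g'=\lambda\varepsilon\Delta$, the overlap in Lemma B.2 is $Y=Y_{\tilde w}$, where $\tilde w=w/(\lambda\varepsilon)=n^{-1+o(1)}$. We bound $\mathbb E\,n^{cY}$ over three ranges.

- The range $Y\le(\log n)^{-2}$ contributes at most $e^{c/\log n}=1+o(1)$.
- The range $(\log n)^{-2}<Y\le s_0$ contributes at most $n^{1/2}(\log n)^4\,\mathbb EY^2=n^{-1/2+o(1)}$.
- Cover $(s_0,1]$ by finitely many intervals $(s,s+\eta]$ with $s_0\le s\le1$. Each contributes at most
$$Cn^{c(s+\eta)}\tilde w^{\kappa(s-\eta)}=n^{-(\kappa-c)s+(\kappa+c)\eta+o(1)}=o(1).$$

Hence $\mathbb E\,n^{cY}\to1$. Moreover $np/(1-p)^2=c\log n+o(1)$ and $Y\le1$. It follows that $\delta\to0$ whenever $n_O=o(n/\log n)$.

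Lemma B.2 now shows that every algorithm with $\sup_D\mathbb E\mathcal L^{\rm in}\le\beta$ satisfies
$$\sup_D\mathbb E\mathcal L^{\rm out}\ge\frac{c\,b^2\log n}{n}\Big(1-\frac{\beta+o(1)}{\omega(1-6\gamma)}\Big).\tag{6}$$
The $o(1)$ term depends on neither the algorithm nor $\beta$.

For Theorem 3.4, let $n\to\infty$, and then let $c\uparrow\kappa$, $\omega\uparrow\omega_0$ and $\gamma\downarrow0$.

For Theorem 3.1, put $\beta=\kappa b^2\log n/n$. An algorithm whose worst-case ID risk exceeds $\beta$ already obeys the lower bound. Every other algorithm obeys (6) with $\beta=o(1)$, and we let $c\uparrow\kappa$. ∎

*Remark C.3.* The hard domains do not overlap: $P_\Gamma$ and $Q_\Gamma$ are mutually singular, and a member of $\mathcal H$ separates them exactly. The error comes only from not knowing where the sheet lies.

## D Proofs of the remaining statements

*Proof of Corollary 3.2.* (i) Here $k=k_0=d-3$ and $l'\ge l-3$. For every $s$,
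$$M_s(d-3,d-3)\ge(1-6/d)\,M_s(d,d).$$
For $s\le d-3$, this follows from $2d-s-6\ge(1-6/d)(2d-s)$. For larger $s$, it follows from $(d-3)^2\ge(1-6/d)d^2$.

Since $r\ge d$, we also have $r(2d-7)\ge(1-7/d)(2dr+d)$. Thus $\kappa\ge(l-3)(1-7/d)q$. The embedding and the logits contribute at most $(d+1)(3d+1)\le2q$ to $W$. So $W\le(l+2)q$, and the claim follows.

(ii) Take $k=\lfloor(m_h-1)/3\rfloor\ge m_h/6$. Then $l'=1$ and $\kappa\ge rm_h/6$, while $W=O(rm_h)$. Apply Theorem 3.1. ∎

*Proof of Theorem 3.3.* Take $\omega=\omega_0/2$, $\gamma=1/12$, $R=l'r$ and $p=N\log n/(6n)$. All estimates below are uniform over architectures with $N^4\le n$. In particular $p\le n^{-3/4}\log n$, so $p\le p_0$ for large $n$.

Let $\sigma_{ji}$, for $j\in[k]$ and $i\in[R]$, be independent and uniform on $[0,1]$. Let $g(j,\cdot)$ be the continuous function of $\xi_1$ that vanishes at $0$ and has slope $\gamma B\sigma_{ji}/2$ on $(\frac{i-1}R,\frac iR)$. This profile is computable, using the $R$ neurons $\operatorname{ReLU}(\xi_1-\frac{i-1}R)$ and $k$ working coordinates that start at zero.

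On the cell $(j,i)$, any set $\{|g-g'-u|\le w\}$ has relative measure at most
$$Y_{ji}=\min\Big\{1,\frac{s}{|\sigma_{ji}-\sigma'_{ji}|}\Big\},\qquad s=\frac{4Rp}{\gamma\omega}.$$
So $Y\le N^{-1}\sum_{j,i}Y_{ji}$, and the summands are independent.

For large $n$ we have $1/n\le s\le1$, which gives $\mathbb EY_{ji}\le2s(1+\log n)$. We also have $np/(N(1-p)^2)\le\frac15\log n$. Convexity gives $n^{y/5}\le1+n^{1/5}y$ on $[0,1]$. Using $R\le N\le n^{1/4}$, we obtain
$$1+\delta^2\le\exp\big(2Nn^{1/5}s(1+\log n)\big)=\exp\big(O(n^{-1/20}\log^2n)\big).$$
Thus $\delta\to0$ uniformly.

Apply Lemma B.2 with $\beta=b^2p$ and $n_O=0$. For $n\ge n_0(b,\Lambda)$, every algorithm has either worst-case ID risk above $b^2p$ or worst-case OOD risk at least $\frac67b^2p$. ∎

*Proof of Theorem 4.1(ii).* For a realizable binary class of VC dimension $V$, the one-inclusion predictor has expected error $O(V/M)$ from $M$ examples (Haussler et al., 1994).

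By tossing fair coins, form $M=\min\{n,n_O\}$ independent labelled examples from the equal mixture of ID and OOD data. For each label $y$, run the predictor for the class of sets $\{x:H(x)=y\}$. This class has finite VC dimension by Lemma A.1. Output a label whose predictor answers yes, or an arbitrary label if there is none.

The output is correct whenever all $K+1$ predictors are correct. So the expected error on the mixture is $O(1/M)$, and each of the two risks is at most twice that error. ∎

## E Applicability and discussion

### E.1 Do the results cover score-based classifiers?

Yes. The score-based classifier of Y. Zhou et al. rejects when a softmax or energy score falls below a trainable threshold, and otherwise takes the largest logit. On the compact set $\mathcal X$, a low threshold recovers Definition 2.1, so the lower bounds persist. Both scores are definable in the real exponential field, so the upper bounds hold with $W+1$ in place of $W$.

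### E.2 Do positional encodings matter?

No. A fixed additive encoding translates the cube of each token, and the embedding can undo the translation of the first token. The proofs then apply with the other tokens ranging over translated cubes.

### E.3 Limitations

For a fixed architecture, we confine the constant to $[\kappa,W]$ but do not prove that a limit exists. The two counts can be far apart when $d$ is much larger than $d_0$ and attention holds most of the weights. The dependence on $\beta$ is matched only when $\Lambda\ge(b+1/b)/2$.

The sharp constant is asymptotic in $n$, and the compactness argument in Lemma C.2 gives no estimate of when it takes effect. The bounds are minimax, with hard domains that change with $n$, so they do not rank outlier generators on a particular data set. Finally, we do not claim that Algorithm 1 is computationally efficient.
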